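# Predictive Recursion without Compactness: An Extension of the Robbins-Siegmund Theorem with Applications in Mixture Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion, also called Newton's algorithm, is a one-pass estimator of nonparametric mixtures. Its consistency theory rests on the Robbins-Siegmund theorem. To make the zero-order term summable, that theory imposes conditions which, in the standard models, confine the mixing variable to a compact set. We remove this restriction. Like Liu, Xie, and Zhang, we keep the non-summable term and control the increments instead. Under one logarithmic moment condition, predictive recursion is strongly consistent for all weights of order $n^{-\gamma}$ with $\gamma\in(0,1]$. We assume no compactness, continuity, or identifiability, and we identify the limit under misspecification. A counterexample shows that the logarithmic moment cannot be weakened. For the averaged estimator, we obtain a necessary and sufficient condition for consistency. We also prove high probability bounds. For Gaussian location mixtures, they improve the $L^1$ rate from nearly $n^{-1/6}$ to nearly $n^{-1/4}$ while allowing unbounded support.

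## 1. Introduction

Estimating a mixture density $m_G(x)=\int f(x|u)\,G(du)$ with an unknown mixing distribution $G$ is a basic task in deconvolution and empirical Bayes. Predictive recursion (PR; Newton et al., 1998; Newton, 2002) does this in one pass, by moving the current guess a small step toward its posterior given each new observation. It is used in large-scale testing (Scott et al., 2015) and is a standard example of quasi-Bayesian learning (Fortini and Petrone, 2020).

Tokdar et al. (2009) and Martin and Tokdar (2009) prove consistency by showing that a Kullback-Leibler (KL) divergence is an almost supermartingale. They require the second moments of the ratios $f(\cdot|u)/f(\cdot|u')$ to be bounded uniformly in $u,u'$. For Gaussian and Poisson kernels, this forces the parameter set to be bounded. Dixit and Martin (2023) weaken the moment condition but retain compactness. To our knowledge, consistency has therefore remained open even for Gaussian location mixtures on the real line.

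Sharper estimates of the same divergence cannot settle the general question, because it can tend to infinity on every sample path (Example 1). Our approach instead resembles that of Liu, Xie, and Zhang (2026), who show, with reinforcement learning in view, that control of the increments can replace summability. We make two contributions.

(i) We prove a bound for families of almost supermartingales with non-summable zero-order terms, in which the drift compares the current error with an earlier error (Theorem 5).

(ii) We prove that PR is consistent under a single logarithmic moment condition (Theorem 7) and that this moment is optimal (Example 2). We also characterize when averaged PR is consistent (Theorem 3) and give convergence rates (Theorem 8).

Regarding (i), Liu, Xie, and Zhang need a drift that pulls the process toward a fixed interval. Averaged PR has such a drift, and we use their theorem directly. The last iterate does not, since every point mass is a fixed point of PR. We handle this by combining martingale concentration with the comparison to past iterates used by Shamir and Zhang (2013).

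Regarding (ii), our condition is of the type used by Kiefer and Wolfowitz (1956) for maximum likelihood. The best previous rate we know for general mixing distributions is that of Martin and Tokdar (2009). It approaches $n^{-1/6}$ in Hellinger distance, and hence in $L^1$, on compact parameter sets.

## 2. Background

Let $\mathcal X$ and $\mathcal U$ be standard Borel spaces. Let $f(x|u)$ be finite and jointly measurable, with each $f(\cdot|u)$ a probability density with respect to a $\sigma$-finite measure $dx$. The observations $X_1,X_2,\dots$ are independent with density $p$. Given a probability measure $G_0$ on $\mathcal U$, PR computes

$$G_{n+1}(du)=\Big(1-w_n+w_n\frac{f(X_{n+1}|u)}{m_n(X_{n+1})}\Big)G_n(du),\qquad m_n\doteq m_{G_n}.\tag{PR}$$

We always assume $m_0(X_1)>0$ a.s., so that (PR) is defined, as well as the following.

**Assumption 2.1.** The weights $w_n\in(0,1)$ are deterministic, and $c_1\le (n+1)^\gamma w_n\le c_2$ for some $c_1,c_2>0$ and $\gamma\in(0,1]$.

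Write $\mathbb E_n$ for conditional expectation given the past up to time $n$. Earlier analyses of PR use the following result.

**Lemma 1 (Robbins and Siegmund, 1971).** Let $z_n,a_n,x_n,y_n$ be non-negative and adapted, with $\mathbb E_n[z_{n+1}]\le(1+a_n)z_n+x_n-y_n$. If $\sum_n(a_n+x_n)<\infty$ a.s., then $z_n$ has a finite limit and $\sum_n y_n<\infty$ a.s.

The next result allows the zero-order term $x_n$ to have a divergent sum. The level $\xi/\alpha$ is the one identified in its proof.

**Lemma 2 (Liu, Xie, and Zhang, 2026, Section 3).** Let $T_n\in(0,1)$ be deterministic, with $\sum_nT_n=\infty$ and $\sum_nT_n^2<\infty$. Suppose that $z_n\geq0$ is adapted and that, for constants $\alpha,\xi,C>0$,

$$\mathbb E_n[z_{n+1}]\le(1-\alpha T_n)z_n+\xi T_n,\qquad |z_{n+1}-z_n|\le CT_n(z_n+1).$$

Then $\limsup_n z_n\le\xi/\alpha$ a.s.

**Notations.** We write $\mathsf P[\varphi]\doteq\int\varphi\, p\,dx$, with the data held fixed when $\varphi$ is random. The model is $\mathcal M\doteq\{m_G:G\ll G_0\}$, and $\overline{\mathcal M}$ is its $L^1$ closure. We put

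$$v_n\doteq\frac{w_n}{1-w_n},\qquad t_n\doteq\sum_{i<n}v_i,\qquad g_n\doteq\frac{dG_n}{dG_0}.$$

Then $v_n\asymp(n+1)^{-\gamma}$. Since $\log(1-w_n)\ge-v_n$,

$$\log\frac{g_{n+1}(u)}{g_n(u)}\ge-v_n+\log\Big(1+v_n\frac{f(X_{n+1}|u)}{m_n(X_{n+1})}\Big).\tag{1}$$

For $G\ll G_0$ and $k\le n$, Jensen's inequality gives

$$\int\log g_n\,dG\le \mathrm{KL}(G\|G_0),\qquad \int\log\frac{g_n}{g_k}\,dG_k\le0.\tag{2}$$

## 3. Asymptotic Analysis without Summability

We first show that Lemma 1 cannot apply to $\mathrm{KL}(p\|m_n)$ in general, even when PR starts at the truth.

**Example 1 (Divergence in KL).** Let $\mathcal X=\mathcal U=\{2,3,\dots\}$, $f(x|u)=\mathbb 1\{x=u\}$, and $G_0(\{x\})=p(x)\propto 1/(x\log^3x)$. If $\gamma<1$, then $\mathrm{KL}(p\|m_n)\to\infty$ on every sample path.

*Proof.* After $n\geq2$ observations, the unobserved symbols have total probability at least $c/\log^2n$. Each of them has $\log(p/m_n)\ge\sum_{i<n}w_i$. The observed symbols contribute at least $-1$ to the divergence, because $p\log(p/m_n)\ge p-m_n$. Hence $\mathrm{KL}(p\|m_n)\ge c'n^{1-\gamma}/\log^2n-1$. ∎

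The divergence comes from very large log-likelihood ratios on a set of vanishing probability. Capping these ratios bounds the increments. It also creates a non-summable error, which Lemma 2 can absorb. Define the averaged estimator $\bar m_n\doteq t_n^{-1}\sum_{i<n}v_im_i$.

**Theorem 3 (Averaged PR).** Let $\Delta\doteq\inf_{m\in\mathcal M}\|m-p\|_1$. For every kernel,

$$\limsup_n\|\bar m_n-p\|_1\le \Delta+\sqrt{8\Delta}\quad\text{a.s.}$$

In particular, $\bar m_n\to p$ in $L^1$ a.s. if and only if $p\in\overline{\mathcal M}$.

*Proof.* Fix $G$ with bounded $dG/dG_0$. Where $m_G(x)>0$, put $\pi(x,u)\doteq f(x|u)/m_G(x)$ and

$$r_i\doteq\min\Big(\frac{m_G}{m_i},3\Big),\qquad \chi_i(x)\doteq\int\frac{\pi(x,u)}{1+3v_i\pi(x,u)}\,G(du).$$

Elsewhere put $r_i=0$ and $\chi_i=1$. Then $\chi_i\in[0,1]$, and $\mathsf P[1-\chi_i]\to0$ by dominated convergence.

Let $\ell_i\doteq1-(r_i\chi_i)(X_{i+1})\in[-2,1]$. By (1) and $\log(1+y)\ge y/(1+y)$, we have $\int\log(g_{i+1}/g_i)\,dG\ge-v_i\ell_i$. So (2) gives

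$$Y_n\doteq\mathrm{KL}(G\|G_0)+\sum_{i<n}v_i\ell_i\ge0.$$

For $y>0$, we have $\min(1/y,3)-1\ge(1-y)+((1-y)^+)^2$. Take $y=m_i/m_G$, integrate against $m_G$, and apply Jensen's inequality. This gives

$$\int(r_i-1)m_G\,dx\ge e_i^2/4,\qquad e_i\doteq\|m_i-m_G\|_1.$$

Therefore

$$\mathbb E_i[\ell_i]\le-e_i^2/4+2\|m_G-p\|_1+3\mathsf P[1-\chi_i].$$

For $n\geq1$, define $z_n\doteq t_n^{-1}(Y_n+\sum_{i<n}v_ie_i^2/4)$ and $T_n\doteq v_n/t_{n+1}$. Then

$$z_{n+1}=(1-T_n)z_n+T_n(\ell_n+e_n^2/4).$$

We have $\sum_nT_n=\infty$, $\sum_nT_n^2<\infty$, and $|z_{n+1}-z_n|\le2T_n(z_n+1)$. For any $\xi>2\|m_G-p\|_1$, Lemma 2 thus applies with $\alpha=1$ from some deterministic time on.

By convexity, $\|\bar m_n-m_G\|_1^2\le4z_n$. Hence $\limsup_n\|\bar m_n-m_G\|_1^2\le8\|m_G-p\|_1$ a.s. Bounded densities are dense in $L^1(G_0)$, so we can let $\|m_G-p\|_1\to\Delta$ along a sequence. The "only if" part holds because $\bar m_n\in\mathcal M$. ∎

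The usual estimator is the last iterate $m_n$, for which $p\in\overline{\mathcal M}$ is not enough.

**Example 2 (Inconsistency of the Last Iterate).** Fix the weights and a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(y)/y\to0$ as $y\to\infty$. There exist countable $\mathcal X$ and $\mathcal U$, a kernel $f\le1$, an initial guess $G_0$, and $p\in\overline{\mathcal M}$ such that

$$\mathsf P\big[\Phi(\log(1/m_0))\big]<\infty\qquad\text{and}\qquad\limsup_n\|m_n-p\|_1\ge1/6\quad\text{a.s.}$$

The construction is in Appendix A. Theorem 7 will exclude this behavior when $\Phi(y)=y$.

## 4. Nonasymptotic Extension of Robbins-Siegmund Theorem

To reach the last iterate, we start a new almost supermartingale at every time $k$. Its drift compares the current error $z_i$ with $z_k$. Control of the increments enters through a standard inequality of Freedman's type.

**Lemma 4.** Let $i$ range over a finite interval, and let $v_i\in(0,\eta]$ be deterministic. Suppose that $y_i\geq0$ is known at time $i$, that $\ell_i$ is known at time $i+1$, and that $|\ell_i|\le H$ and $\mathbb E_i[\ell_i^2]\le Hy_i$. For $a\in(0,1]$, with probability at least $1-\delta$,

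$$\sum_iv_i\ell_i\le\sum_iv_i\big(\mathbb E_i[\ell_i]+ay_i\big)+\frac{H\eta}{a}\log\frac1\delta.$$

*Proof.* Let $\lambda\doteq a/(H\eta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_i[e^{\lambda v_i\ell_i}]\le\exp\big(\lambda v_i(\mathbb E_i[\ell_i]+ay_i)\big).$$

Apply Markov's inequality to the resulting exponential supermartingale. ∎

Fix integers $0\le N<n$, deterministic $v_i\in(0,\eta]$, and adapted $z_i\ge0$ for $N\le i<n$. Define the remaining time and the remaining average by

$$R_k\doteq\sum_{i=k}^{n-1}v_i,\qquad S_k\doteq\frac1{R_k}\sum_{i=k}^{n-1}v_iz_i.$$

Given $\tau\in[\eta,R_N]$, let $J\doteq\log(R_N/\tau)$, and let $j$ be the largest index with $R_j\ge\tau$. Then $R_j\le2\tau$.

**Theorem 5.** Let $a\in(0,1]$, $b\ge0$, and $H>0$. Suppose that for every $k\in[N,n)$ there is a non-negative adapted process $\{Y_{k,i}\}_{k\le i\le n}$ with $Y_{k,k}=0$ and $Y_{k,i+1}=Y_{k,i}+v_i\ell_{k,i}$, such that

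(A1) $\mathbb E_i[\ell_{k,i}]\le z_k-(1-a)z_i+b$;

(A2) $|\ell_{k,i}|\le H$ and $\mathbb E_i[\ell_{k,i}^2]\le H(z_k+z_i+b)$.

Then, with probability at least $1-\delta$,

$$S_j\le e^{6aJ}\Big(S_N+2bJ+\frac{H\eta}{a\tau}\log\frac n\delta\Big).$$

*Proof.* Put $\epsilon\doteq(H\eta/a)\log(n/\delta)$. By Lemma 4 and a union bound, with probability at least $1-\delta$, every $k$ satisfies

$$0\le Y_{k,n}\le R_k\big((1+a)(z_k+b)-(1-2a)S_k\big)+\epsilon.$$

Since $(1-2a)/(1+a)\ge1-3a$, it follows that $S_k-z_k\le3aS_k+b+\epsilon/R_k$.

For $N\le k<j$, let $T_k\doteq v_k/R_{k+1}\le1$. The identity $S_{k+1}=S_k+T_k(S_k-z_k)$ gives

$$S_{k+1}\le(1+3aT_k)S_k+bT_k+\epsilon\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big).$$

Moreover, $T_k\le2\log(1+T_k)=2\log(R_k/R_{k+1})$, so $\sum_{k=N}^{j-1}T_k\le2J$. Unrolling the recursion proves the bound. ∎

The zero-order terms $bv_i$ add up to $bR_N$, but they enter the bound only through $b\log(R_N/\tau)$. For this reason a logarithmic moment will suffice.

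## 5. Predictive Recursion

We now state the main results.

**Assumption 5.1.** There is a measurable $\bar f$ with $f(x|u)\le\bar f(x)$ for all $x,u$, such that $\mathsf P[\log(\bar f/m_0)]<\infty$.

The limit of PR will be the reverse information projection of $p$ onto $\mathcal M$ (Li, 1999). We need it in the following form.

**Lemma 6.** Let Assumption 5.1 hold. Every sequence in $\mathcal M$ that minimizes $\mathsf P[\log(\bar f/m)]$ has the same limit $q$, in the sense that $\mathsf P[|\log(m/q)|]\to0$. Moreover:

1. $0<q\le\bar f$ holds $\mathsf P$-a.s., and $\mathsf P[\log(\bar f/q)]<\infty$.
2. $\mathsf P[m/q]\le1$ for all $m\in\mathcal M$.
3. $D(G)\doteq\mathsf P[\log(q/m_G)]$ has infimum zero over those $G$ with bounded $dG/dG_0$.
4. If $p\in\overline{\mathcal M}$, then $q=p$ holds $\mathsf P$-a.s.

**Theorem 7 (Consistency of PR).** Let Assumptions 2.1 and 5.1 hold. For every $\varepsilon>0$,

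$$\sum_n\Pr\big(\mathsf P[|m_n/q-1|]>\varepsilon\big)<\infty.$$

Hence $\mathsf P[|m_n/q-1|]\to0$ a.s. If $p\in\overline{\mathcal M}$, then $\|m_n-p\|_1\to0$ a.s.

**Theorem 8 (Concentration for PR).** In addition, let $\gamma<1$, $p\in\overline{\mathcal M}$, and $\mathsf P[(\bar f/p)^\beta]<\infty$ for some $\beta\in(0,1]$. Define

$$A_n\doteq\inf_{G\ll G_0}\Big\{\mathrm{KL}(p\|m_G)+\frac{\mathrm{KL}(G\|G_0)}{n^{1-\gamma}}\Big\}.$$

For every $\varepsilon>0$ there is a constant $C$ such that, for each $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\|m_n-p\|_1^2\le Cn^{\varepsilon}\big(A_n+n^{-\min(\beta\gamma,\,1-\gamma)}\big)\log\frac2\delta.$$

Theorem 7 is sharp in two respects. Example 2 rules out every weaker moment of $\log(\bar f/m_0)$. Example 1 satisfies Assumption 5.1 with $\bar f=1$, so the conclusion cannot be upgraded to KL convergence. Table 1 compares our results with earlier ones.

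| | Unbounded support | Weights | $L^1$ rate |
|---|---|---|---|
| Tokdar et al. (2009) | no | $\gamma\in(1/2,1]$ | |
| Martin and Tokdar (2009) | no | $\gamma\in(1/2,1]$ | nearly $n^{-1/6}$ |
| Dixit and Martin (2023) | no | order $1/n$ | |
| This work | yes | $\gamma\in(0,1]$ | nearly $n^{-1/4}$ |

*Table 1: Guarantees for the last iterate, specialized to Gaussian location mixtures and polynomial weights. For arbitrary kernels, Assumption 5.1 and the earlier likelihood ratio conditions are not nested.*

**Remark 9 (Permutation Averaging).** PR is often averaged over all orderings of the sample. This average is the conditional expectation of $m_n$ given the unordered sample. By convexity, its error in Theorem 7 is at most $\varepsilon+2\pi_n$, where $\pi_n$ is the conditional probability that the error of $m_n$ exceeds $\varepsilon$. Theorem 7 gives $\sum_n\pi_n<\infty$ a.s., so this estimator also converges almost surely.

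*Proof idea of Theorems 7 and 8.* For a fixed horizon $n$, we measure error by the log-likelihood of $m_i+\eta\bar f$ with a small $\eta$. This truncation bounds the increments and yields (A1) and (A2), with $a=O(1/\log(1/\eta))$. The logarithmic moment gives $b=o(1/\log(1/\eta))$. Since $J=O(\log(1/\eta))$, Theorem 5 transfers a small average error to a short final window. Within that window the error can grow only slightly. Appendix B contains the full proofs.

## 6. Applications in Mixture Models

We apply these results to four standard models with non-compact parameter sets.

**Corollary 10.** Let Assumption 2.1 hold, and let $G_0$ have full support.

(a) *Gaussian location mixtures.* Let $f(\cdot|u)$ be the $\mathcal N(u,I)$ density on $\mathbb R^d$, and let $p=m_{G^*}$. If $G^*$ has a finite second moment, then almost surely $\|m_n-p\|_1\to0$ and $G_n\to G^*$ weakly. If $G_0$ has a density bounded below by $c(1+|u|)^{-r}$ for some $c,r>0$, then $\int\log(1+|u|)\,dG^*<\infty$ suffices.

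If $G_0$ is Gaussian, $G^*$ has all moments, and $\gamma=1/2$, then for every $\varepsilon>0$,

$$\|m_n-p\|_1=O(n^{-1/4+\varepsilon})\quad\text{a.s.}$$

(b) *Poisson mixtures.* Let $f(\cdot|u)$ be Poisson with mean $u>0$. If $p=m_{G^*}$ and $\mathbb E[X_1\log(1+X_1)]<\infty$, then $\|m_n-p\|_1\to0$ a.s.

(c) *Monotone densities.* Let $f(x|u)=u^{-1}\mathbb 1\{x\le u\}$ for $x,u>0$, and let $G_0(du)=(1+u)^{-2}du$. For every nonincreasing density $p$ with $\mathbb E|\log X_1|<\infty$, we have $\|m_n-p\|_1\to0$ a.s.

(d) *Gaussian location-scale mixtures.* Let the kernel range over $\mathcal N(u,s^2I)$ with $u\in\mathbb R^d$ and $s>0$. Then $\|\bar m_n-p\|_1\to0$ a.s. for every density $p$ on $\mathbb R^d$.

*Proof.* Each kernel is $L^1$-continuous in its parameter. Replace each point drawn from $G^*$ by a draw from $G_0$ conditioned on a small ball around that point. As the radius shrinks, dominated convergence gives $m_{G^*}\in\overline{\mathcal M}$. Every nonincreasing density is a mixture of uniforms, and Gaussian convolutions approximate every density in $L^1$. Thus $p\in\overline{\mathcal M}$ in all four cases, and Theorem 3 gives (d).

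We next check Assumption 5.1.

- In (a), $\bar f$ is constant and $m_0(x)\ge ce^{-|x|^2}$. For the heavy-tailed initial guess, $m_0(x)\ge c'(1+|x|)^{-r}$.
- In (b), $\bar f=1$ and $m_0(x)\ge G_0([1,2])e^{-2}/x!$.
- In (c), $\bar f(x)=1/x$. Integrating over $u\in[x,2x]$ gives $m_0(x)\ge\frac12(1+2x)^{-2}$.

So Theorem 7 applies. In (a), the characteristic functions of $m_n$ converge to that of $p$. Dividing by the Gaussian characteristic function gives $G_n\to G^*$ weakly.

For the rate, Hölder's inequality gives $\int p^{1-\beta}dx<\infty$ for every $\beta\in(0,1)$. Take $G=G^**\mathcal N(0,n^{-2}I)$. Convexity of KL gives $\mathrm{KL}(p\|m_G)=O(n^{-2})$ and $\mathrm{KL}(G\|G_0)=O(\log n)$. Hence $A_n=O(n^{-1/2}\log n)$. Apply Theorem 8 with $\delta=n^{-2}$, and then the Borel-Cantelli lemma. ∎

## 7. Related Work

**Predictive recursion.** For finite mixtures, the update goes back to Smith and Makov (1978). Martin and Ghosh (2008) analyze that case as stochastic approximation, and Martin (2021) surveys the general theory. The potential $\mathrm{KL}(G\|G_n)$ behind (2) is used by Tokdar et al. (2009). The same update appears in online learning as Soft-Bayes (Orseau et al., 2017), where this potential gives regret bounds without bounded likelihood ratios. Those bounds concern cumulative loss and do not control the last iterate.

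**Last iterates.** Comparing suffix averages with past iterates is due to Zhang (2004) and Shamir and Zhang (2013). Harvey et al. (2019) give high probability versions for bounded gradients. Here the gradient of the loss is unbounded, and the cost of truncating it depends on the current error. The parameter $a$ in Theorem 5 absorbs this feedback.

**Other tools.** The capped likelihood ratio in Theorem 3 is in the spirit of $\rho$-estimation (Baraud et al., 2017). Example 2 uses a piecewise linear limit for logarithmic weights, a device familiar from selective sweeps (Durrett and Mayberry, 2011).

## 8. Conclusion

Predictive recursion does not need a compact parameter set. Once control of the increments replaces summability, one logarithmic moment gives strong consistency, and no weaker moment does.

Two questions remain. For kernels with unbounded likelihood, such as Gaussian location-scale mixtures, we prove consistency only for the averaged estimator. We also give no lower bound matching Theorem 8.

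## Appendix A. Proof of Section 3

This appendix proves Example 2. We build chains of components in which each component beats its predecessor on a rare symbol and fits the common symbol slightly worse.

**The model.** Choose integers $K_l\ge2^{l+1}$, for $l\geq1$, with $\sum_l\Phi(2K_l)/K_l<\infty$. Let $\mathcal X=\{*,0,1,2,\dots\}$ and

$$p(*)=0,\qquad p(l)=1/K_l,\qquad p(0)=1-\textstyle\sum_l1/K_l\ge1/2.$$

The components are the pairs $u=(l,j)$ with $0\le j\le K_l$. We call $l$ the level. For $x\neq *$, set $f(x|u)=p(x)h_u(x)$, where

$$h_{l,j}(x)=\begin{cases}(1+p(l)/4)^{-j},&x=0,\\ 1,&1\le x<l,\\ 2^{j-K_l},&x=l,\\ 2^{-K_x-1},&x>l.\end{cases}$$

Since $h_u\le1$, we can put the remaining mass on $*$.

Let $G_0$ charge every component. Then $p\in\overline{\mathcal M}$, because $f(\cdot|l,0)\to p$ in $L^1$. For $x\ge1$, we have $m_0(x)\ge2^{-K_x-1}/K_x\ge e^{-2K_x}$, which gives the required moment. Also $h_{l,K_l}(0)\le4/5$, so

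$$G_n(\{(l,K_l)\})>5/6\quad\Longrightarrow\quad\|m_n-p\|_1\ge2\big(p(0)-m_n(0)\big)\ge1/6.\tag{3}$$

**One level.** Fix $l$, and abbreviate $K=K_l$, $\delta=p(l)$, and $h_j=h_{l,j}$. Consider the finite model of levels at most $l$. In this model, all ratios $h_u/h_{u'}$ are bounded. If $j\geq1$ and $h$ is a convex combination of $h_0,\dots,h_j$, then $h(0)\geq h_j(0)$ and $h(l)\leq h_j(l)$. Therefore

$$\mathsf P[(h_j-h_{j-1})/h]\ge-\delta/4+\delta/2=\delta/4.\tag{4}$$

Let $c_{ji}\doteq\mathsf P[(h_j-h_{j-1})/h_i]$. Choose $\zeta\in(0,1/2]$ with $2\zeta\max_{i,j}|c_{ji}|<\delta/4$. Set $s_0=0$ and $s_{i+1}=s_i+\zeta^i$.

For $1\le j\le K$, let $d_j$ be the continuous function that vanishes at $s_j$ and has slope $c_{ji}$ on $(s_i,s_{i+1})$. By (4), $d_j<0$ on $[0,s_j)$. Also $d_j>0$ on $(s_j,s_{K+1}]$: it gains at least $\delta\zeta^j/4$ by time $s_{j+1}$, and at most $2\zeta^{j+1}$ time remains afterward. Put $\lambda_j\doteq-\sum_{i=1}^jd_i(0)>0$.

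Fix any positive masses on the lower levels and on $(l,0)$. Give $(l,j)$ the mass $e^{-T\lambda_j}$ for $j\ge1$, normalize, and run PR. Let $n(s)\doteq\max\{n:t_n\le sT\}$. We claim that

$$G_{n(s_{K+1})}(\{(l,K)\})\to1\quad\text{in probability as }T\to\infty.\tag{5}$$

Put $y_u^T(s)\doteq T^{-1}\log G_{n(s)}(\{u\})$ and $h^s\doteq m_{n(s)}/p$. For bounded $r\geq0$, we have $\log(1-w_i+w_ir)=v_i(r-1)+O(v_i^2)$. Moreover, $\sum_{i<n}v_i^2=o(t_n)$. Doob's inequality therefore gives, uniformly on $[0,2]$,

$$y_u^T(s)=y_u^T(0)+\int_0^s\big(\mathsf P[h_u/h^{s'}]-1\big)\,ds'+o_{\Pr}(1).$$

Every sequence $T\to\infty$ has a subsequence along which the error vanishes almost surely. On such a sample path, the Arzelà-Ascoli theorem shows that every further subsequence has a Lipschitz limit point $y$, with $\max_uy_u=0$. It suffices to show that $(l,K)$ is the unique maximizer of every such $y$ at $s_{K+1}$.

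Suppose that only components in a set $I$ are maximal on a compact interval. The other components then have vanishing mass there. So the difference quotients of $y_u-y_{u'}$ on that interval lie between the extreme values of $\mathsf P[(h_u-h_{u'})/h]$ over mixtures $h$ of $I$.

Every lower-level component satisfies $h_u\le h_0$, with strict inequality at $x=l$. Hence it is not maximal at any $s>0$.

We now show by induction on $j$ that $y_{l,i}-y_{l,i-1}=d_i$ on $[0,s_j]$ for all $i$. This holds at $s_0=0$, and $(l,0)$ is the unique maximizer just after $0$. If it holds up to $s_j$ with $1\leq j\le K$, then the maximizers at $s_j$ are exactly $(l,j-1)$ and $(l,j)$. By (4), $(l,j)$ is the unique maximizer just after $s_j$.

In either case, the differences have slopes $c_{ij}$, and so agree with $d_i$, for as long as $(l,j)$ is the unique maximizer. By the signs of the $d_i$, this lasts until $s_{j+1}$, which completes the induction. All $d_i$ are positive at $s_{K+1}$, so (5) follows.

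**All levels.** We assign unnormalized masses recursively, starting with a budget $b_1=1$. Give $(l,0)$ the mass $b_l/4$. By (5), we can choose $T$ so large that the rest of level $l$ has mass at most $b_l/4$ and, for some $n_l>l$, the model of levels at most $l$ satisfies

$$\Pr\big(G_{n_l}(\{(l,K_l)\})>5/6\big)>1-2^{-l}.\tag{6}$$

Finitely many data sequences in this event already carry probability above $1-2^{-l}$. For each of them, $G_{n_l}$ is continuous in $G_0$ in total variation. Thus there is $b_{l+1}\in(0,b_l/2]$ such that (6) survives any addition of mass at most $b_{l+1}$ on higher levels.

The levels above $l$ receive total mass at most $b_{l+1}$. Hence the final normalized $G_0$ satisfies (6) for every $l$. The Borel-Cantelli lemma and (3) finish the proof. ∎

## Appendix B. Proof of Section 5

We work on the set where $p>0$ and $0<m_0\le\bar f<\infty$, which has $\mathsf P$-probability one. Write $\mu_G\doteq m_G/\bar f\in[0,1]$ and $\mu_i\doteq\mu_{G_i}$.

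### B.1 Proof of Lemma 6

Let $F(G)\doteq-\mathsf P[\log\mu_G]$. Its infimum $F^*$ over $G\ll G_0$ lies in $[0,F(G_0)]$. Along a minimizing sequence $G^i$,

$$\mathsf P\Big[\log\cosh\Big(\tfrac12\log\frac{\mu_{G^i}}{\mu_{G^k}}\Big)\Big]=\frac{F(G^i)+F(G^k)}2-F\Big(\frac{G^i+G^k}2\Big)\to0.$$

By Jensen's inequality, $\log\mu_{G^i}$ is Cauchy in $L^1(\mathsf P)$. Call the limit $\log\rho$, and set $q\doteq\rho\bar f$. Interleaving two minimizing sequences shows that $q$ does not depend on the sequence. Part 1 follows.

For $c\in(0,1/2]$, pass to the limit in $F((1-c)G^i+cG)\ge F^*$. This is allowed because $\log((1-c)y+c\mu_G)$ is 1-Lipschitz in $\log y$. We get

$$\mathsf P\big[c^{-1}\log\big(1+c(\mu_G/\rho-1)\big)\big]\le0.$$

The integrand is at least $-2$, so Fatou's lemma as $c\to0$ gives Part 2.

For Part 3, note that $D=F-F^*$. Given $G$ with density $g$, let $G^M$ have density $(1-c)\min(g,M)+c_M$, where the constant $c_M\ge c$ normalizes it. Since $F(G_0)<\infty$, dominated convergence gives $\limsup_MF(G^M)\le F(G)-\log(1-c)$. Now let $c\to0$.

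For Part 4, both $q$ and $p$ are $\mathsf P$-a.s. limits of elements of $\mathcal M$. Fatou's lemma gives $\mathsf P[q/p]\le1$ and, with Part 2, $\mathsf P[p/q]\le1$. Since $y+1/y>2$ for positive $y\ne1$, we conclude that $q=p$. ∎

### B.2 Auxiliary Lemmas

Let $\psi(y)\doteq y-1-\log y$ and $B(y)\doteq\mathsf P[\min(1,y/\rho)]$, where $\rho=q/\bar f$. For $\eta>0$ and $G\ll G_0$, define

$$r_G\doteq\frac{\mu_G}\rho,\qquad\sigma_G\doteq\frac{\mu_G+\eta}{\rho+\eta},\qquad Z_\eta(G)\doteq B(\eta)-\mathsf P[\log\sigma_G],\qquad L_\eta\doteq\log\Big(1+\frac1\eta\Big).$$

**Lemma 11.** For every $a\in(0,1]$:

(a) $0\le\mathsf P[\psi(\sigma_G)]\le Z_\eta(G)\le2D(G)+2B(\eta)$;

(b) $\mathsf P[|r_G-1|]\le2\mathsf P[(1-r_G)^+]\le2\sqrt{2Z_\eta(G)}+2B(\eta)$;

(c) $\mathsf P[\eta/(\mu_G+\eta)]\le aZ_\eta(G)+B(e^{1+1/a}\eta)$;

(d) $\mathsf P[\log^2\sigma_G]\le(2+L_\eta)Z_\eta(G)$.

*Proof.* Drop the subscript $G$, and put $\theta\doteq\eta/(\rho+\eta)$. Then $\sigma=(1-\theta)r+\theta$, $\mathsf P[\theta]\le B(\eta)$, and $\mathsf P[r]\le1$.

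(a) The lower bound on $Z_\eta$ follows from $\mathsf P[\sigma]\le1+B(\eta)$. For the upper bound, assume $D(G)<\infty$. Concavity and $\log r\le\psi(r)+1$ give

$$-\log\sigma\le-\log r+\theta\log r\le-\log r+\psi(r)+\theta.$$

Now use $\mathsf P[\psi(r)]\le D(G)$.

(b) The first inequality follows from $\mathsf P[r]\le1$. For the second, use $(1-r)^+\le(1-\sigma)^++\theta$ and $((1-\sigma)^+)^2\le2\psi(\sigma)$.

(c) If $\sigma\ge e^{-1-1/a}$, then $\eta/(\mu_G+\eta)\le\min(1,e^{1+1/a}\eta/\rho)$. Otherwise $a\psi(\sigma)\ge1$.

(d) We have $|\log\sigma|\le L_\eta$, and $e^y-1-y\ge y^2/(2+|y|)$ for all real $y$. ∎

Let $G\ll G_0$ be deterministic or equal to $G_k$ for some $k\le i$. Define

$$\ell_i(G,\eta)\doteq\Big(\log\frac{\mu_i+\eta}{\mu_G+\eta}+\frac\eta{\mu_i+\eta}\Big)(X_{i+1}).$$

**Lemma 12.** Let $\eta\ge v_i$, $a\in(0,1]$, $b\doteq B(e^{1+1/a}\eta)$, and $H\ge3(L_\eta+3)$. Then $\ell=\ell_i(G,\eta)$ satisfies $|\ell|\le H$ and

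$$\int\log\frac{g_{i+1}}{g_i}\,dG\ge-v_i\ell,\tag{7}$$

$$\mathbb E_i[\ell]\le Z_\eta(G)-(1-a)Z_\eta(G_i)+b,\qquad\mathbb E_i[\ell^2]\le H\big(Z_\eta(G)+Z_\eta(G_i)+b\big).\tag{8}$$

*Proof.* Clearly $|\ell|\le L_\eta+1$. Evaluate all functions at $X_{i+1}$, and put $\kappa(u)\doteq f(X_{i+1}|u)/\bar f(X_{i+1})\le1$. By (1) and $\log(1+y)\ge y/(1+y)$,

$$\log\frac{g_{i+1}}{g_i}\ge v_i\Big(\frac{\kappa}{\mu_i+v_i\kappa}-1\Big)\ge v_i\Big(\frac\kappa{\mu_i+\eta}-1\Big).$$

The integral of the last bracket against $G$ is

$$\frac{\mu_G+\eta}{\mu_i+\eta}-1-\frac\eta{\mu_i+\eta}\ge-\ell,$$

which proves (7).

Next, $\ell=\log\sigma_{G_i}-\log\sigma_G+\eta/(\mu_i+\eta)$. Lemma 11(c) gives the first bound in (8). For the second, bound $\ell^2$ by three times the sum of the squares of these terms. The last term is at most one, so Lemma 11(c) and (d) apply. ∎

Now fix $N<n$, and put

$$\eta\doteq\max_{N\le i<n}v_i,\qquad\eta_i\doteq\max(v_i,\eta),\qquad z_i\doteq Z_{\eta_i}(G_i),\qquad H\doteq3(L_\eta+3).$$

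Note that $\eta_i=\eta$ for $N\le i<n$. Define $R_k,S_k,\tau,J,j$ as in Section 4.

**Lemma 13.** Let $G$ be deterministic with $D(G)$ and $\mathrm{KL}(G\|G_0)$ finite. Let $M\in\{0,N\}$ and $a\in(0,1]$. With probability at least $1-2\delta$, both of the following hold, where $C$ is an absolute constant:

$$S_N\le\frac C{R_N}\Big(\mathrm{KL}(G\|G_0)+t_M+\sum_{i=M}^{n-1}v_i\big(D(G)+B(\eta_i)\big)+H\log\frac1\delta\max_{M\le i<n}v_i\Big),\tag{9}$$

$$S_j\le e^{6aJ}\Big(S_N+2JB(e^{1+1/a}\eta)+\frac{H\eta}{a\tau}\log\frac n\delta\Big).\tag{10}$$

*Proof.* By (1), $\log g_M\ge-t_M$. So (2) and (7) give

$$0\le\mathrm{KL}(G\|G_0)+t_M+\sum_{i=M}^{n-1}v_i\ell_i(G,\eta_i).$$

Apply Lemmas 4 and 12 with $1/4$ in place of $a$. With probability at least $1-\delta$, the last sum is at most

$$\sum_{i=M}^{n-1}v_i\Big(\tfrac54\big(Z_{\eta_i}(G)+B(e^5\eta_i)\big)-\tfrac12z_i\Big)+4H\log\frac1\delta\max_{M\le i<n}v_i.$$

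Now (9) follows from Lemma 11(a), $B(e^5y)\le e^5B(y)$, and $z_i\ge0$.

For (10), set $Y_{k,i}\doteq\sum_{l=k}^{i-1}v_l\ell_l(G_k,\eta)$. This process is non-negative by (2) and (7). Lemma 12 gives (A1) and (A2), so Theorem 5 applies. ∎

### B.3 Proof of Theorem 7

Take $N=\lceil\sqrt n\rceil$ if $\gamma<1$, and $N=\lceil\log^4n\rceil$ if $\gamma=1$. Then $\eta\asymp N^{-\gamma}$. With $L\doteq\log(1/\eta)$, in both cases

$$t_N=o(t_n),\qquad\log t_n=O(L),\qquad\sqrt\eta\,L^2\log n\to0.$$

Fix $G$ with bounded $dG/dG_0$ and $D(G)<\infty$. For large $n$, apply Lemma 13 with

$$M=N,\qquad\delta=n^{-2},\qquad\tau=\sqrt\eta,\qquad a=(L/2-1)^{-1}.$$

Since $R_N\sim t_n\to\infty$ and $B(\eta)\to0$, (9) gives $S_N\le CD(G)+o(1)$.

In (10), we have $J=O(L)$. Thus $e^{6aJ}$ is bounded by a constant depending only on the weights. The last term in the bracket is $O(\sqrt\eta\,L^2\log n)=o(1)$. Also $e^{1+1/a}\eta=\sqrt\eta$, and

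$$L\,B(\sqrt\eta)\le L\eta^{1/4}+L\,\mathsf P\big[\mathbb 1\{\log(1/\rho)>L/4\}\big]\to0,$$

because $\mathsf P[\log(1/\rho)]<\infty$. Hence $S_j\le C'D(G)+o(1)$, with $C'$ independent of $G$.

Finally, $\mu_{i+1}+\eta\ge(1-w_i)(\mu_i+\eta)$, so $Z_\eta(G_{i+1})\le Z_\eta(G_i)+v_i$. Consequently, with probability at least $1-2n^{-2}$,

$$Z_\eta(G_n)\le S_j+2\tau\le C'D(G)+o(1),$$

where the $o(1)$ term is deterministic. By Lemma 6, $D(G)$ can be made arbitrarily small. Lemma 11(b) then gives the claimed summability.

If $p\in\overline{\mathcal M}$, then $q=p$ and $\|m_n-p\|_1=2\mathsf P[(1-m_n/p)^+]$, which gives the last claim. ∎

### B.4 Proof of Theorem 8

We may assume that $\varepsilon\le1$ and that $n$ is large. Constants below do not depend on $n$ or $\delta$. Here $D(G)=\mathrm{KL}(p\|m_G)$ and $B(y)\le Cy^\beta$.

Choose $G$ within $1/n$ of the infimum defining $A_n$. Apply Lemma 13 with $N=\lfloor n/2\rfloor$, $M=0$, $\tau=1$, and $a=\varepsilon/12$. Then $\eta\asymp n^{-\gamma}$, $R_N\asymp t_n\asymp n^{1-\gamma}$, $H+J=O(\log n)$, and $e^{6aJ}\le Cn^{\varepsilon/2}$. Moreover,

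$$\sum_{i<n}v_iB(\eta_i)\le C\sum_{i<n}(i+1)^{-\gamma(1+\beta)}\le C\big(1+n^{1-\gamma-\beta\gamma}\big)\log n.$$

Thus, with probability at least $1-2\delta$,

$$S_j\le Cn^\varepsilon\big(A_n+n^{-\min(\beta\gamma,1-\gamma)}\big)\log(2/\delta).\tag{11}$$

It remains to pass from the window $[j,n)$ to its endpoint. Let $e_i\doteq\|m_i-p\|_1$ and $\bar e\doteq R_j^{-1}\sum_{i=j}^{n-1}v_ie_i$. Lemma 11(b) and Jensen's inequality give $\bar e\le2\sqrt{2S_j}+2B(\eta)$.

For $0<m_i(y)<\infty$, define

$$Q_i(x|y)\doteq\frac1{m_i(y)}\int f(x|u)f(y|u)\,G_i(du).$$

This is a probability density in $x$, is bounded by $\bar f(x)$, and satisfies $\int Q_i(\cdot|y)m_i(y)\,dy=m_i$. So $\bar Q_i\doteq\int Q_i(\cdot|y)p(y)\,dy$ satisfies $\|\bar Q_i-m_i\|_1\le e_i$. For $k\in[j,n)$, (PR) gives

$$m_n=m_k+\sum_{i=k}^{n-1}w_i(\bar Q_i-m_i)+W_k,\qquad W_k\doteq\sum_{i=k}^{n-1}w_i\big(Q_i(\cdot|X_{i+1})-\bar Q_i\big).\tag{12}$$

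Let $E\doteq\{\rho\ge\eta\}$, and let $\mathcal H$ be the Hilbert space with norm $\|\varphi\|_{\mathcal H}^2=\int_E\varphi^2/\bar f\,dx$. Since $\|Q_i(\cdot|y)\|_{\mathcal H}\le1$, the summands of $W_k$ are martingale differences of norm at most $2w_i$.

We use Theorem 3.5 of Pinelis (1994): a sum of martingale differences in a separable Hilbert space, with norms bounded by constants $c_i$, has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_ic_i^2))$. Here $\sum_{i=j}^{n-1}4w_i^2\le8\eta$. With probability at least $1-\delta$, we therefore have $\|W_k\|_{\mathcal H}^2\le16\eta\log(2n/\delta)$ for all $k\in[j,n)$.

Also $\int_E\bar f\,dx=\mathsf P[\mathbb 1_E/\rho]\le B(\eta)/\eta$. By the Cauchy-Schwarz inequality,

$$\int_E|W_k|\,dx\le4\sqrt{B(\eta)\log(2n/\delta)}.$$

Choose $k\in[j,n)$ with $e_k\le\bar e$. Using (12), $R_j\le2$, and $\mathsf P[\mathbb 1_{E^c}]\le B(\eta)$, we obtain

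$$e_n=2\int(p-m_n)^+dx\le6\bar e+8\sqrt{B(\eta)\log(2n/\delta)}+2B(\eta).$$

Square this bound, insert (11), and replace $\delta$ by $\delta/3$. ∎

## References

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

V. Dixit and R. Martin. Revisiting consistency of a recursive estimator of mixing distributions. *Electronic Journal of Statistics*, 2023.

R. Durrett and J. Mayberry. Traveling waves of selective sweeps. *Annals of Applied Probability*, 2011.

S. Fortini and S. Petrone. Quasi-Bayes properties of a procedure for sequential learning in mixture models. *Journal of the Royal Statistical Society B*, 2020.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 1956.

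J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

X. Liu, Z. Xie, and S. Zhang. Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. *Journal of Machine Learning Research*, 27, 2026.

R. Martin. A survey of nonparametric mixing density estimation via the predictive recursion algorithm. *Sankhyā B*, 2021.

R. Martin and J. K. Ghosh. Stochastic approximation and Newton's estimate of a mixing distribution. *Statistical Science*, 2008.

R. Martin and S. T. Tokdar. Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electronic Journal of Statistics*, 2009.

M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 2002.

M. A. Newton, F. A. Quintana, and Y. Zhang. Nonparametric Bayes methods using predictive updating. In *Practical Nonparametric and Semiparametric Bayesian Statistics*, 1998.

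L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

J. G. Scott, R. C. Kelly, M. A. Smith, P. Zhou, and R. E. Kass. False discovery rate regression: an application to neural synchrony detection in primary visual cortex. *Journal of the American Statistical Association*, 2015.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

A. F. M. Smith and U. E. Makov. A quasi-Bayes sequential procedure for mixtures. *Journal of the Royal Statistical Society B*, 1978.

S. T. Tokdar, R. Martin, and J. K. Ghosh. Consistency of a recursive estimate of mixing distributions. *Annals of Statistics*, 2009.

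T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004.
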